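# Group Delay and the Stabilization Time of Value Iteration for the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many steps of value iteration are needed before the greedy gain is stabilizing for every initial kernel above the Riccati solution, so that policy iteration can take over. For controllable and detectable discrete-time linear quadratic regulator problems, we bound this number from both sides using the peak group delay $\bar\tau$ of the all-pass filter built from the optimal closed-loop poles. With $n$ states, one input, and closed-loop spectral radius $\rho$ bounded away from one, the number is $\bar\tau+O(n^{1/3}\ln^{2/3}n)$ for every problem, where $\bar\tau\ge n$. With $m$ inputs it lies between $\bar\tau/m$ and $\bar\tau$ up to errors of the same order, and both ends occur. For every $\rho<1$ and every $m$, $\lceil n(1+\rho)/(1-\rho)\rceil$ steps suffice however large the initial kernel is, and this count is asymptotically sharp as $n\to\infty$.

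## I. Introduction

Value iteration (VI) and policy iteration (PI) have complementary strengths for the linear quadratic regulator (LQR). VI converges from any positive semidefinite kernel [1], whereas PI converges quadratically but needs a stabilizing initial gain [2]. Song, Wu and Iannelli [3] compare the two by initializing both with a kernel, which they call *stabilizing* if its greedy gain is. Their analysis takes place mainly on a ball of stabilizing kernels around the Riccati solution $P^*$. They also state two global properties: every $P\succeq P^*$ is stabilizing [3, Section III-B], and every $P\succeq0$ is stabilizing if the plant is Schur stable [3, Theorem 5]. Neither holds in general (Example 1), and counterexamples to similar statements go back to [4]. It is then natural to ask how many VI steps it takes for these properties to become true.

In receding horizon control, a sufficiently long horizon is known to be stabilizing for a general terminal cost [5], and computable sufficient conditions are given in [6], [7]. The explicit iteration count in [8, Theorem 3.1] grows with $\|P_0-P^*\|$ and with the condition number of $P^*$. Convergence estimates that are uniform in $P_0$, with a problem-dependent constant, are proved in [9]. Recent work provides stopping criteria for VI that guarantee stability [10] and a certified rule for switching from VI to PI [11]. Lower bounds on the horizon for non-minimum-phase systems under cheap control appear in [12]. To our knowledge, matching upper and lower bounds on the number of steps that a given problem needs, uniformly in $P_0$, have not been obtained.

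In this work, we derive such bounds for controllable and detectable problems. They involve the optimal closed-loop poles $\lambda_1,\dots,\lambda_n$ through
$$\bar\tau=\max_\theta\sum_{l=1}^n\frac{1-|\lambda_l|^2}{|e^{\mathrm j\theta}-\lambda_l|^2}.$$
Up to explicit error terms, $\bar\tau/m$ steps are necessary and $\bar\tau$ steps are sufficient. The errors are of lower order when $n\to\infty$ with $m$ fixed and $\rho=\max_l|\lambda_l|$ bounded away from one. In that regime, the bounds determine the answer to first order for each single-input problem. We also determine the worst case for given $n$ and $\rho$. The bounds extend to all $P_0\succeq0$, with one further constant entering through a logarithm.

The upper bounds replace a matrix by a Blaschke product, a standard device for contractions with prescribed spectrum [13]. The Taylor coefficients of the $n$-th power of a Blaschke factor are known to have a transition of width $n^{1/3}$ at index $n(1+\rho)/(1-\rho)$; see [14] and the work of Szehr and Zarouf cited there. The same location and width appear in our worst case, although we do not use those asymptotics. The lower bound rests on a phase argument for a return difference.

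Section II formulates the problem. Sections III and IV prove the lower and upper bounds. Section V gives examples, and Section VI concludes.

*Notations:* $X\succeq0$ ($X\succ0$) means that $X$ is positive semidefinite (definite). The Euclidean and spectral norms are written $\|\cdot\|$, the conjugate transpose is $X^{\mathsf H}$, and $\mathrm j$ is the imaginary unit. For $|\lambda|<1$, let
$$b_\lambda(w):=\frac{w-\lambda}{1-\bar\lambda w},\qquad \phi_\lambda(\theta):=\frac{1-|\lambda|^2}{|e^{\mathrm j\theta}-\lambda|^2}=\frac{\mathrm d}{\mathrm d\theta}\arg b_\lambda(e^{\mathrm j\theta}).$$

## II. Preliminaries and Problem Setting

Consider the system and stage cost
$$x_{k+1}=Ax_k+Bu_k,\qquad r(x,u)=x^\top Qx+u^\top Ru,$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $Q\succeq0$ and $R\succ0$. Throughout, $(A,B)$ is controllable and $(A,Q^{1/2})$ is detectable. For $P\succeq0$, define
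$$L(P):=(R+B^\top PB)^{-1}B^\top PA,\qquad \mathcal A(P):=A-BL(P),$$
and define the Bellman operator $\mathcal T$ by
$$x^\top\mathcal T(P)x=\min_u\big\{r(x,u)+(Ax+Bu)^\top P(Ax+Bu)\big\}.\tag{1}$$
It has a unique fixed point $P^*\succeq0$, and $F:=\mathcal A(P^*)$ is Schur stable [15].

**Definition 1 (Stabilizing kernel [3]).** A kernel $P\succeq0$ is stabilizing if $\mathcal A(P)$ is Schur stable.

### A. Stabilization Time

VI generates $P_{i+1}=\mathcal T(P_i)$. Once $P_i$ is stabilizing, PI can be started from the gain $-L(P_i)$, and it then converges to the optimal gain [2], [15].

**Definition 2 (Stabilization time).** For $\eta\in[0,1]$, $T_\eta$ is the least integer $i\ge0$ such that $P_i$ is stabilizing for every $P_0\succeq\eta P^*$.

By (1), $P\succeq\eta P^*$ implies $\mathcal T(P)\succeq\eta\mathcal T(P^*)=\eta P^*$. The property in Definition 2 therefore holds for all $i\ge T_\eta$. Moreover, $T_1\le T_\eta\le T_0$. The two statements quoted from [3] amount to $T_1=0$ and, for Schur stable $A$, to $T_0=0$.

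**Example 1.** Let $Q=I$, $R=1$ and
$$A=\begin{bmatrix}0&1/2\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad c=\begin{bmatrix}13\\1\end{bmatrix}.$$
Then $\|A\|<1$ and $P^*=\operatorname{diag}(1,5/4)$. For $P=P^*+cc^\top$ we find $L(P)=[0\;\;2]$, so $\mathcal A(P)$ has the eigenvalue $-2$.

**Remark 1.** If $(A,B)$ is only stabilizable, the restriction of $P_i$ to the controllable subspace is the VI sequence of the controllable subsystem. The remaining eigenvalues of $\mathcal A(P_i)$ are fixed and stable. All bounds on $T_\eta$ below then hold with the data of that subsystem.

### B. Group Delay

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F$, and let $\rho$ be its spectral radius. Define
$$\Theta:=\prod_{l=1}^n b_{\lambda_l},\qquad \tau(\theta):=\sum_{l=1}^n\phi_{\lambda_l}(\theta),\qquad \bar\tau:=\max_\theta\tau(\theta),\qquad d:=\frac{1+\rho}{1-\rho}.$$
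If $w$ is read as the unit delay, $\Theta(w)$ is the all-pass filter with the optimal closed-loop poles, and $\tau$ is its group delay. Each $\phi_\lambda$ has mean $1$ and maximum $(1+|\lambda|)/(1-|\lambda|)$. Hence
$$\max\{n,d\}\le\bar\tau\le nd.\tag{2}$$

### C. Closed Form of VI

Define
$$G:=B(R+B^\top P^*B)^{-1/2},\qquad g_k:=F^kG,$$
$$W_N:=\sum_{k=0}^{N-1}g_kg_k^\top,\qquad \Gamma_i(w):=\sum_{k\ge1}g_{i+k}w^k.$$
The pair $(F,G)$ is controllable, so $W:=\lim_N W_N\succ0$. We measure errors in the norm $\|X\|_W:=\|W^{1/2}XW^{1/2}\|$, which for symmetric $X$ does not depend on the state coordinates.

The following representation is known (see [9, Corollary 1.4]). We include a proof under our assumptions.

**Lemma 1 (Closed form).** Let $P_0\succeq0$, $D:=P_0-P^*$ and $N\ge1$. Then $Y_N:=D(I+W_ND)^{-1}$ exists, and
$$P_N-P^*=(F^N)^\top Y_NF^N,\qquad \mathcal A(P_{N-1})=F-Gg_{N-1}^\top Y_NF^N.\tag{3}$$
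Moreover, $P_i$ is stabilizing if and only if
$$\det\big(I+g_i^\top Y_{i+1}\Gamma_i(w)\big)\ne0\quad\text{for all }|w|\le1.\tag{4}$$

*Proof.* Put $v_k=(R+B^\top P^*B)^{1/2}(u_k+L(P^*)x_k)$. Completing the square gives
$$x_{k+1}=Fx_k+Gv_k,\qquad r(x_k,u_k)+x_{k+1}^\top P^*x_{k+1}=x_k^\top P^*x_k+\|v_k\|^2.\tag{5}$$
Let $v$ stack $v_0,\dots,v_{N-1}$, and let $C=[g_{N-1},\dots,g_0]$. The $N$-step cost with terminal kernel $P_0$ equals
$$x_0^\top P^*x_0+\|v\|^2+(F^Nx_0+Cv)^\top D(F^Nx_0+Cv).$$
This cost is strictly convex in the inputs, hence in $v$. Thus $I+C^\top DC\succ0$, and $I+W_ND=I+CC^\top D$ is invertible. The minimizer is $v=-C^\top Y_NF^Nx_0$. By dynamic programming, the minimum is $x_0^\top P_Nx_0$ and the optimal first step is $x_1=\mathcal A(P_{N-1})x_0$. This gives (3).

By (3), $\det(I-w\mathcal A(P_i))$ is the product of $\det(I-wF)$ and the determinant in (4). The last claim follows. ∎

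## III. Lower Bound on the Stabilization Time

We show that some kernel above $P^*$ remains non-stabilizing at step $i$ as long as the group delay exceeds $mi$ on a wide enough frequency band.

**Theorem 1 (Necessary number of steps).**

1. For every integer $i>T_1$ and all $\theta_1<\theta_2$,
$$\int_{\theta_1}^{\theta_2}\big(\tau(\theta)-mi\big)\,\mathrm d\theta<6\pi m.\tag{6}$$
2. The stabilization time satisfies
$$T_1\ge\frac{\bar\tau}{m}-4\Big(\frac{\bar\tau d^2}{m}\Big)^{1/3}-1.$$

The proof relies on two lemmas.

### A. Gramian and Return Difference

**Lemma 2 (Singular Gramian).** If $W_{i+1}$ is singular, then $T_1>i$.

*Proof.* There is $c\ne0$ with $c^\top g_k=0$ for all $k\le i$. By controllability, there is a first index $k_0>i$ with $c^\top g_{k_0}\ne0$. After replacing $c$ by $(F^\top)^{k_0-i-1}c$, we may assume $k_0=i+1$. Put $a=g_{i+1}^\top c\ne0$.

Take $D=yy^\top$ with $y=F^\top c+sc$ and $s\in\mathbb R$. Then $y^\top g_k=0$ for $k<i$ and $y^\top g_i=a^\top$. Hence $Y_{i+1}=yy^\top/(1+\|a\|^2)$, and (3) gives
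$$\operatorname{tr}\mathcal A(P_i)=\operatorname{tr}F-\frac{c^\top g_{i+2}a+s\|a\|^2}{1+\|a\|^2}.$$
For large $s$ this is less than $-n$, so $\mathcal A(P_i)$ is not Schur stable. ∎

Now suppose that $W_i\succ0$. Define the $m\times m$ matrices $f_k:=g_i^\top W_{i+1}^{-1}g_k$ and the functions
$$f(w):=\sum_{k\ge0}f_kw^k,\qquad \Psi(w):=I+\sum_{k\ge1}f_{i+k}w^k,$$
$$E(w)=\sum_{k=0}^iE_kw^k:=w^iI-\sum_{k=0}^if_kw^k.$$
They satisfy
$$w^i\Psi=E+f.\tag{7}$$
The matrix $\Psi$ is the return difference of Kleinman's terminal-constraint gain [16] for the pair $(F,G)$, and $E$ is a matrix orthogonal polynomial of the kind used in linear prediction. Item 2 below is a return difference equality in the manner of Kalman [17].

**Lemma 3 (Properties of $E$ and $\Psi$).** If $W_i\succ0$, then:

1. $\det E$ has degree $mi$ and is divisible by $\det(wI-F)$;
2. $\Psi\Psi^{\mathsf H}-ff^{\mathsf H}=E_i\succ0$ on the unit circle.

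*Proof.* Since $W_{i+1}=W_i+g_ig_i^\top$, the leading coefficient of $E$ is
$$E_i=I-g_i^\top W_{i+1}^{-1}g_i=(I+g_i^\top W_i^{-1}g_i)^{-1}\succ0.$$
We also have the orthogonality relation
$$\sum_{k=0}^ig_kE_k^\top=g_i-W_{i+1}W_{i+1}^{-1}g_i=0.\tag{8}$$

1) Let $Z$ be the block companion matrix with identity blocks on the subdiagonal and last block column $-E_k^\top E_i^{-1}$, $k=0,\dots,i-1$. Then $\det(wI-Z)=\det E(w)/\det E_i$.

For $V=[g_0,\dots,g_{i-1}]$, relation (8) gives $FV=VZ$. Since $VV^\top=W_i\succ0$, the matrix $V$ is onto. Thus $F$ is similar to the map induced by $Z$ on the quotient by $\ker V$, and its characteristic polynomial divides that of $Z$.

2) By (7), on the unit circle,
$$\Psi\Psi^{\mathsf H}-ff^{\mathsf H}=E\,(w^i\Psi)^{\mathsf H}+fE^{\mathsf H}.$$
The first term on the right contains no positive powers of $w$, and its constant coefficient is $E_i$. In the second term, the coefficient of $w^l$ for $l\ge0$ is
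$$g_i^\top W_{i+1}^{-1}F^l\sum_{k=0}^ig_kE_k^\top=0.$$
The left side is Hermitian, so its negative Fourier coefficients vanish along with the positive ones. It therefore equals $E_i$. ∎

### B. Proof of Theorem 1

1) Let $i>T_1$. By Lemma 2, $W_i\succ0$. Consider the initial kernels
$$P_0=P^*+\frac{s}{1-s}W_{i+1}^{-1},\qquad s\in[0,1),\tag{9}$$
for which $Y_{i+1}=sW_{i+1}^{-1}$. Each of them yields a stabilizing $P_i$. By (4), the matrix $(1-s)I+s\Psi(w)$ is invertible for $|w|=1$. By Lemma 3, this is also true for $s=1$.

Hence $\Psi(e^{\mathrm j\theta})$ has no eigenvalue in $(-\infty,0]$. The sum $\alpha(\theta)$ of the principal arguments of its eigenvalues is therefore continuous and $2\pi$-periodic, and $|\alpha|<m\pi$.

Lemma 3 also gives $\|\Psi^{-1}f\|<1$ on the unit circle. The eigenvalues of $I-w^{-i}\Psi^{-1}f$ thus lie in the open right half-plane. The sum $\beta(\theta)$ of their principal arguments is continuous and periodic, and $|\beta|<m\pi/2$.

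By (7), $E=w^i\Psi(I-w^{-i}\Psi^{-1}f)$. So $\det E$ has no zero on the circle, and a continuous branch of its argument is
$$\arg\det E(e^{\mathrm j\theta})=mi\theta+\alpha(\theta)+\beta(\theta).\tag{10}$$
By the argument principle, all $mi$ zeros of $\det E$ lie in the open unit disk. A zero $\zeta$ contributes
$$\frac{\mathrm d}{\mathrm d\theta}\arg(e^{\mathrm j\theta}-\zeta)=\frac{1+\phi_\zeta(\theta)}2$$
to the derivative of (10). By Lemma 3, the zeros include $\lambda_1,\dots,\lambda_n$ with multiplicity. The derivative is therefore at least $(mi+\tau(\theta))/2$. Integrating gives
$$\frac12\int_{\theta_1}^{\theta_2}\big(\tau(\theta)-mi\big)\,\mathrm d\theta\le\big[\alpha+\beta\big]_{\theta_1}^{\theta_2}<3\pi m.$$

2) For $|\lambda|\le\rho$ and $y(\theta)=|e^{\mathrm j\theta}-\lambda|^2$,
$$\frac{\phi_\lambda''}{\phi_\lambda}=2\Big(\frac{y'}y\Big)^2-\frac{y''}y\ge-\frac{2|\lambda|}{(1-|\lambda|)^2}\ge-\frac{d^2}2.$$
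Thus $\tau''\ge-\bar\tau d^2/2$. If $\theta_0$ maximizes $\tau$, it follows that $\tau(\theta)\ge\bar\tau-\bar\tau d^2(\theta-\theta_0)^2/4$.

Put $\Lambda=(\bar\tau d^2/m)^{1/3}$ and apply (6) with $i=T_1+1$ on $[\theta_0-\delta,\theta_0+\delta]$. This gives
$$T_1+1>\frac{\bar\tau}m-\frac{\Lambda^3\delta^2}{12}-\frac{3\pi}\delta.$$
Choose $\delta=4/\Lambda$ and note that $4/3+3\pi/4<4$. ∎

**Remark 2.** The proof locates the bad initializations. If $W_i\succ0$ and (6) fails for some interval, then a kernel in the one-parameter family (9) is still non-stabilizing after $i$ steps.

## IV. Upper Bounds on the Stabilization Time

The size of $P_0$ plays no role in this section. Only the amount by which $P_0$ may fall below $P^*$ enters, through a constant based on the next lemma.

**Lemma 4.** The largest eigenvalue $\mu$ of $WP^*$ satisfies $\mu<1$.

For observable problems this also follows from [9, Corollary 1.2]. A direct proof is given in Appendix A. Define
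$$\kappa_\eta:=\max\Big\{1,\ \frac{(1-\eta)\mu}{1-(1-\eta)\mu}\Big\}.$$
Then $\kappa_\eta=1$ for $\eta\ge1/2$, $\kappa_\eta\le1/\eta$ for $\eta>0$, and $\kappa_0<\infty$.

### A. A Scalar Stability Criterion

For $N\ge1$ and $t>0$ with $\rho e^t<1$, define
$$\Xi_N(t):=\frac1{2t(e^{2tN}-1)}\cdot\frac1{2\pi}\int_{-\pi}^\pi\big(|\Theta(e^{t+\mathrm j\theta})|^2-1\big)\,\mathrm d\theta.$$

**Lemma 5 (Small-gain criterion).** If $(\kappa_\eta+e^{-1})\,\Xi_N(t)<1$, then $T_\eta\le N-1$, and $\|P_N-P^*\|_W\le\kappa_\eta\Xi_N(t)$ for every $P_0\succeq\eta P^*$.

*Proof.* Choose state coordinates in which $W=I$. Write $\Xi=\Xi_N(t)$ and $\Theta(w)=\sum_{k\ge0}h_kw^k$. The $h_k$ are real, and $\sum h_k^2=1$. By Parseval's identity, the mean in the definition of $\Xi$ equals $\sum h_k^2(e^{2tk}-1)$. Since $e^{2t(N+l)}-1\ge e^{2tl}(e^{2tN}-1)$ for $l\ge0$,
$$\sum_{l\ge0}h_{N+l}^2e^{2tl}\le2t\,\Xi.\tag{11}$$

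Let $c\in\mathbb C^n$ be a unit vector. By the Cayley–Hamilton theorem,
$$\sum_{k\ge0}c^{\mathsf H}g_kw^k=\frac{p(w)}{\prod_l(1-\bar\lambda_lw)}=\Theta(w)q(w),\qquad q(w):=\frac{p(w)}{\prod_l(w-\lambda_l)},$$
where $p$ is a row of polynomials of degree less than $n$. Hence $q(w)=\sum_{l\ge1}q_lw^{-l}$ on the unit circle. There $|\Theta|=1$, so $\sum\|q_l\|^2=c^{\mathsf H}Wc=1$. Comparing coefficients gives
$$c^{\mathsf H}g_k=\sum_{l\ge1}h_{k+l}q_l.$$

Apply the Cauchy–Schwarz inequality and (11), and take the supremum over $c$. For $|w|\le1$ we obtain
$$\|g_{N-1}\|^2\le\sum_{l\ge0}h_{N+l}^2\le2t\,\Xi,$$
$$\|I-W_N\|=\Big\|\sum_{k\ge N}g_kg_k^\top\Big\|\le\sum_{l\ge1}l\,h_{N+l}^2\le\frac\Xi e,$$
$$\|\Gamma_{N-1}(w)\|^2\le\sum_{l\ge1}\Big(\sum_{k\ge l}|h_{N+k}|\Big)^2\le2t\,\Xi\sum_{l\ge1}\frac{e^{-2tl}}{1-e^{-2t}}=\frac{2t\,\Xi}{4\sinh^2t}\le\frac\Xi{2t}.$$
The second line uses $le^{-2tl}\le1/(2et)$.

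Now let $P_0\succeq\eta P^*$ and $X=W_N^{1/2}DW_N^{1/2}$. Then $X\succeq-(1-\eta)\mu I$, so the matrix $W_N^{1/2}Y_NW_N^{1/2}=X(I+X)^{-1}$ has norm at most $\kappa_\eta$. Thus $\|Y_N\|\le\kappa_\eta/(1-\Xi/e)$, and
$$\|g_{N-1}^\top Y_N\Gamma_{N-1}(w)\|\le\frac{\kappa_\eta\Xi}{1-\Xi/e}<1.$$
By (4), $P_{N-1}$ is stabilizing.

Finally, $F^N(F^N)^\top=I-W_N$, so (3) gives $\|P_N-P^*\|\le\kappa_\eta\Xi/(e-\Xi)\le\kappa_\eta\Xi$. ∎

### B. Bound by the Peak Group Delay

**Theorem 2 (Sufficient number of steps).** Let $\eta\in[0,1]$ and $\varepsilon\in(0,1]$, and put
$$\ell:=\ln\frac{3n\kappa_\eta}\varepsilon,\qquad \omega:=\max\big\{(\bar\tau d^2\ell^2)^{1/3},\ d\ell\big\}.$$
Then:

1. $T_\eta\le\bar\tau+\frac43\omega$;
2. $\|P_i-P^*\|_W\le\varepsilon$ for all $i\ge\bar\tau+\frac43\omega$ and all $P_0\succeq\eta P^*$.

*Proof.* Put
$$\xi=\frac{d\ell}{2\omega}=\frac12\min\Big\{1,\Big(\frac{d\ell}{\bar\tau}\Big)^{1/3}\Big\},\qquad \sigma=\bar\tau(1+\xi^2).$$
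By (2) and $\ell>1$, we have $d/(2\bar\tau)\le\xi\le1/2$. Also $\sigma\le\bar\tau+\omega/4$.

Define $t$ by $\sinh t=\xi/d$. Then $(1-\xi^2/6)\,\xi/d\le t\le\xi/d$. In particular, $\rho e^t<1$, $2t\ge1.9\,\xi/d$ and $2t\sigma\ge0.95$.

For $w=e^{t+\mathrm j\theta}$ and $|\lambda|\le\rho$, direct expansion gives
$$|w-\lambda|^2-|1-\bar\lambda w|^2=(e^{2t}-1)(1-|\lambda|^2),\tag{12}$$
$$|w-\lambda|^2+|1-\bar\lambda w|^2\ge2e^t|e^{\mathrm j\theta}-\lambda|^2.$$
Dividing yields $0\le\tanh\ln|b_\lambda(w)|\le\xi\phi_\lambda(\theta)/d$. Since $\phi_\lambda\le d$ and $\operatorname{artanh}$ is convex on $[0,1)$, summation over the poles gives
$$0\le\ln|\Theta(w)|\le\frac{\bar\tau}d\operatorname{artanh}\xi\le\frac{\bar\tau\xi}d\Big(1+\frac49\xi^2\Big)\le t\sigma.$$
By convexity of the exponential,
$$|\Theta(w)|^2-1\le\frac{\ln|\Theta(w)|}{t\sigma}\,(e^{2t\sigma}-1).$$
By Jensen's formula, the mean of $\ln|\Theta(w)|$ over $\theta$ is $nt$. Hence, for $N\ge\sigma$,
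$$\Xi_N(t)\le\frac n{2t\sigma}\cdot\frac{e^{2t\sigma}-1}{e^{2tN}-1}\le\frac n{0.95}\,e^{-2t(N-\sigma)}.$$

If $N\ge\bar\tau+\frac43\omega$, then $N-\sigma\ge\frac{13}{12}\omega$, and so $2t(N-\sigma)\ge1.9\cdot\frac{13}{24}\,\ell\ge\ell$. Therefore $\Xi_N(t)\le\varepsilon/(2\kappa_\eta)$, and Lemma 5 applies. It gives item 2 for each such $N$, and item 1 for the smallest one. ∎

**Remark 3.** The proofs of Lemma 5 and Theorem 2 only need $\prod_l(w-\lambda_l)$ to be a real polynomial that annihilates $F$. In Theorem 2, both $n$ and $\bar\tau$ may therefore be computed from the minimal polynomial of $F$.

### C. Bound by the Spectral Radius

If $\bar\tau$ is replaced by its largest possible value $nd$, the error term can be removed.

**Theorem 3 (Uniform bound).** Let $\eta\in[1/2,1]$ and $\nu:=n(1-d^{-2})$. Then:

1. $T_\eta\le\big\lceil n\frac{1+\rho}{1-\rho}\big\rceil$;
2. if $\nu\ge4$, then $T_\eta\le nd-\nu^{1/3}d/50$.

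The proof is given in Appendix B. In particular, $\lceil nd\rceil$ steps of VI followed by PI converge to the optimal gain from every $P_0\succeq P^*/2$.

### D. Comparison of the Bounds

Theorems 1 and 2, together with (2) and $T_1\le T_\eta$, give the main conclusion.

**Corollary 1 (Group delay law).** Let $m=1$, $\eta\in[0,1]$ and $\ell=\ln(3n\kappa_\eta)$. Then
$$-4(\bar\tau d^2)^{1/3}-1\;\le\;T_\eta-\bar\tau\;\le\;\tfrac43\max\big\{(\bar\tau d^2\ell^2)^{1/3},\ d\ell\big\}.$$
Hence $T_\eta/\bar\tau\to1$ along every sequence of single-input problems with $d\ell/\bar\tau\to0$. For fixed $\eta>0$ and $\rho_0<1$,
$$T_\eta=\bar\tau+O(n^{1/3}\ln^{2/3}n)\qquad(n\to\infty),$$
uniformly over all single-input problems with $\rho\le\rho_0$.

**Corollary 2 (Worst case).** Let $\eta\in[1/2,1]$. Let $T^{\max}$ be the largest value of $T_\eta$ over all problems with $n$ states, any number of inputs, and closed-loop spectral radius $\rho$. If $\nu\ge4$, then
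$$nd-4n^{1/3}d-1\;\le\;T^{\max}\;\le\;nd-\nu^{1/3}d/50.$$
Thus, for fixed $\rho\in(0,1)$, the gap $nd-T^{\max}$ has exact order $n^{1/3}$.

*Proof.* The upper bound is Theorem 3. For the lower bound, take $Q=0$ and a controllable single-input pair in which $A$ is a Jordan block with eigenvalue $\rho$. Then $P^*=0$, $F=A$ and $\bar\tau=nd$. Apply Theorem 1. ∎

## V. Examples

The following examples are evaluated in closed form. As in Corollary 2, any real Schur stable polynomial can be realized as $\det(wI-F)$ by taking $Q=0$ and $A$ in companion form.

**Example 2 (Equal spectral radius, different times).** Let $m=1$ and $\det(wI-F)=(w^q-\rho^q)^{n/q}$, where $q$ divides $n$. Then $\tau(\theta)=n\phi_{\rho^q}(q\theta)$, so
$$\bar\tau=n\,\frac{1+\rho^q}{1-\rho^q}.$$
For $\rho=0.9$ and $n\to\infty$, Corollary 1 shows that $T_1/n$ tends to $19$ for $q=1$, to $181/19\approx9.5$ for $q=2$, and to $1$ for $q=n$. For $q=1$ and $n=1000$, Theorems 1 and 3 give $18239\le T_1\le19000$, although the plant is Schur stable.

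**Example 3 (Both ends of the multi-input range).** Fix $m$, and take single-input problems of growing order with $\rho\le\rho_0<1$.

For $m$ decoupled copies of such a problem, the minimal polynomial of $F$ has peak group delay $\bar\tau/m$. Theorem 1 and Remark 3 give $T_1\sim\bar\tau/m$.

Alternatively, append $m-1$ decoupled scalar problems with $A=0$ and $B=Q=R=1$. This increases $\bar\tau$ by $m-1$. It cannot decrease $T_1$, because VI preserves block diagonal kernels. Corollary 1 and Theorem 2 give $T_1\sim\bar\tau$.

**Example 4 (A logarithm is needed).** Let $m=1$ and $\det(wI-F)=w^n-\frac12$. Then $d\le\bar\tau=3n$ and $g_{k+n}=g_k/2$. Let $i=qn$, where the integer $q\ge0$ satisfies $8\cdot16^q\le n-1$.

The vectors $g_i,\dots,g_{i+n-1}$ form a basis. Choose $c$ with $c^\top g_i=\sqrt{n-1}$ and $c^\top g_{i+k}=-1$ for $0<k<n$. Then
$$c^\top W_{i+1}c\le\tfrac83(n-1)4^q,\qquad c^\top\Gamma_i(1)=\sqrt{n-1}-2(n-1)\le-(n-1).$$
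Take $D=scc^\top$ and let $s\to\infty$. The determinant in (4) at $w=1$ tends to a value at most $1-\frac38\,4^{-q}\sqrt{n-1}<0$. It equals $1$ at $w=0$, so it has a zero in $(0,1)$ for large $s$.

Hence $T_1>qn$. Together with Theorem 2, this shows that $T_1$ has order $\bar\tau\ln n$. The hypothesis $d\ell/\bar\tau\to0$ in Corollary 1 therefore cannot be dropped.

**Example 5 (Initialization from below).** Let $n=1$, $A=2$, $B=R=1$ and $Q>0$. A kernel is stabilizing exactly when $P>1$. From $P_0=0$ we get $P_i\le4^iQ/3$, so $T_0\ge\log_4(3/Q)$. On the other hand, $F\to1/2$ as $Q\to0$. Thus $T_0$ is unbounded while $n$, $d$ and $\bar\tau$ stay bounded, and a further constant such as $\kappa_0$ is unavoidable.

## VI. Conclusion

We bounded the number of VI steps after which every initial kernel above $P^*$ yields a stabilizing gain. For single-input problems with $d\ln(3n)$ small relative to $\bar\tau$, this number equals the peak group delay of the optimal closed-loop poles to first order. For any number of inputs, it never exceeds $\lceil n(1+\rho)/(1-\rho)\rceil$. We have not determined where a given multi-input problem falls between $\bar\tau/m$ and $\bar\tau$, or whether the factor $\ln^{2/3}n$ is needed when $\rho$ is bounded away from one.

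## Appendix

### A. Proof of Lemma 4

Let $y\ne0$. For $k\ge0$, put $x_{-k}=W(F^\top)^ky$ and $v_{-k-1}=g_k^\top y$. Since $W=FWF^\top+GG^\top$, this is a trajectory of (5), and $x_{-k}\to0$. Summing (5) over negative times gives
$$y^\top(W-WP^*W)y=\sum_{k<0}r(x_k,u_k)\ge0.$$
Suppose that the sum vanishes. Then $u_k=0$ and $Q^{1/2}x_k=0$ for all $k<0$. By detectability, $A+HQ^{1/2}$ is Schur stable for some $H$, and $x_0=(A+HQ^{1/2})^kx_{-k}\to0$. This contradicts $x_0=Wy\ne0$. Hence $WP^*W\prec W$, which means $\mu<1$. ∎

### B. Proof of Theorem 3

Since $\kappa_\eta=1$, Lemma 5 applies whenever $\Xi_N(t)<e/(e+1)=0.731\ldots$ Put $p=1/d$. For $\xi\in(0,1/2]$, to be chosen below, let $t=2\operatorname{artanh}(p\xi)$. Then $\beta:=\rho e^t<1$ and
$$4p\xi\le2t\le4.4\,p\xi.\tag{13}$$

*Reduction to a repeated pole.* By (12),
$$|b_\lambda(e^{t+\mathrm j\theta})|^2=1+\frac{(e^{2t}-1)(1-|\lambda|^2)}{1-e^{2t}|\lambda|^2}\,\phi_{e^t\lambda}(\theta).\tag{14}$$
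The fraction increases with $|\lambda|$, and the Fourier coefficients of $\phi_{e^t\lambda}$ have moduli $(e^t|\lambda|)^{|k|}$. For $|\lambda|\le\rho$, the coefficients of (14) are therefore dominated in modulus by the nonnegative coefficients of $U(\theta):=|b_\rho(e^{t+\mathrm j\theta})|^2$. It follows that the mean of $|\Theta(e^{t+\mathrm j\theta})|^2$ is at most the mean of $U^n$.

*Estimate of the mean.* Substituting $\rho=\frac{1-p}{1+p}$ and $e^t=\frac{1+p\xi}{1-p\xi}$ gives
$$M:=U(0)=\Big(\frac{1+\xi}{1-\xi}\Big)^2,\qquad U(\pi)=\Big(\frac{1+p^2\xi}{1-p^2\xi}\Big)^2,$$
$$\gamma:=\frac{1-\beta}{1+\beta}=\frac{p(1-\xi)}{1-p^2\xi},\qquad \delta:=1-\frac{U(\pi)}M=\frac{4\xi(1-p^2)(1-p^2\xi^2)}{(1-p^2\xi)^2(1+\xi)^2}.$$
By (14), $1\le U\le M$ and $U-1=(M-1)\gamma\phi_\beta$. The function $s\mapsto\sum_{k=0}^{n-1}s^{k-(n-1)/2}$ is nondecreasing for $s\ge1$. Consequently,
$$U^n-1\le(M^n-1)\,\gamma\,\phi_\beta\cdot(U/M)^{(n-1)/2}.$$

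Change variables to $\psi=\arg b_\beta(e^{\mathrm j\theta})$. Then $\mathrm d\psi=\phi_\beta\,\mathrm d\theta$ and $\phi_\beta(\theta)=|e^{\mathrm j\psi}+\beta|^2/(1-\beta^2)$. So $U$ is affine in $\cos\psi$, namely $U=M(1-\delta\sin^2(\psi/2))$. The mean of $U^n-1$ is thus at most $M^n\gamma J$, where
$$J:=\frac1{2\pi}\int_{-\pi}^\pi\Big(1-\delta\sin^2\frac\psi2\Big)^{(n-1)/2}\mathrm d\psi\le\min\Big\{1,\sqrt{\frac\pi{2(n-1)\delta}}\Big\}.$$
The second bound follows from $1-s\le e^{-s}$ and $|\sin(\psi/2)|\ge|\psi|/\pi$.

Next, $1-p^{2k}\le k(1-p^2)$ gives
$$n\ln M-2tnd=4n\sum_{k\ge1}\frac{(1-p^{2k})\xi^{2k+1}}{2k+1}\le4\nu\xi^3\Big(\frac13+\frac{\xi^2}{2(1-\xi^2)}\Big)\le2\nu\xi^3.$$
Combining these estimates with (13), we obtain
$$\Xi_N(t)\le\frac{\gamma J}{4p\xi}\cdot\frac{\exp\big(2\nu\xi^3-2t(N-nd)\big)}{1-e^{-2tN}}.\tag{15}$$

*The case $\nu<4$.* Take $\xi=1/2$ and $N=\lceil nd\rceil+1$. Then $2tN\ge2n$, and
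$$\frac{\gamma J}{4p\xi}\le\frac1{4(1-p^2/2)},\qquad e^{-2t(N-nd)}\le e^{-2p}\le1-\frac{p^2}2.$$
Hence $\Xi_N(t)\le e^{\nu/4}/\big(4(1-e^{-2n})\big)$. This is below $0.70$ for $n\ge2$. For $n=1$ we have $\nu\le1$, and it is below $0.38$. Lemma 5 gives $T_\eta\le\lceil nd\rceil$.

*The case $\nu\ge4$.* Here $n\ge5$. Take $\xi=(2\nu)^{-1/3}$ and $N=\lceil nd-\nu^{1/3}d/50\rceil$. We have
$$\frac\gamma{\sqrt\delta}=\frac{p(1-\xi^2)}{2\sqrt{\xi(1-p^2)(1-p^2\xi^2)}}\le\frac p{2\sqrt{\xi(1-p^2)}},$$
and therefore
$$\frac{\gamma J}{4p\xi}\le\frac18\sqrt{\frac{\pi n}{n-1}}<0.248.$$
By (13), $2t(nd-N)\le4.4\cdot2^{-1/3}/50<0.07$. Since $n\xi\ge\nu\xi\ge2$, we also have $2tN\ge4n\xi-0.07>7.9$. Now (15) gives
$$\Xi_N(t)\le\frac{0.248\,e^{1.07}}{1-e^{-7.9}}<0.725.$$
By Lemma 5, $T_\eta\le N-1<nd-\nu^{1/3}d/50$. This proves item 2 and completes item 1. ∎
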